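# The Exact Rate of Distributed Stochastic Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth quasi-self-concordant objective by $M$ machines that communicate $R$ times. Between communications, each machine computes $K$ stochastic gradients or Hessian-vector products. Under the assumptions of Bullins et al. (2021), we give a Newton method whose error, after $\tilde O((1+\alpha B)^{2/3})$ rounds, is
$$
O\left(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\rho B^2}{\sqrt K\,R^2\log^{3/2}(eM)}\right),
$$
with no hidden logarithms. This improves every term of their guarantee. The last term *decreases* with $M$, because the machines run an unbiased but unstable recursion whose variance is controlled only by the final average. When $\rho=O(\alpha\sigma)$, as in the usual scaling of generalized linear models, a lower bound for all randomized algorithms shows that the method is min-max optimal up to a universal constant.

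## 1 Introduction

In the intermittent communication model, $M$ machines optimize a common objective over $R$ rounds, and each makes $K$ sequential oracle calls per round. For general smooth convex objectives and stochastic gradients, the better of minibatch and single-machine accelerated SGD is optimal up to logarithms (Woodworth et al., 2021). Quadratic objectives are easier, since averaging independent runs reduces their variance without adding bias (Woodworth et al., 2020).

Bullins et al. (2021) carried this advantage over to $\alpha$-quasi-self-concordant objectives such as the logistic loss. Their method, FedSN, computes Newton steps by averaging runs of SGD driven by stochastic Hessian-vector products. Its guarantee appears in Table 1. The statistical term does not improve with $R$, and the other terms are not accelerated.

A further question concerns the role of $M$. Lower bounds in this model let a machine discover a new direction only rarely. The luckiest machine then finds about $\log M$ directions per round, so the bounds lose powers of $\log M$ (Woodworth et al., 2021; Novoselov et al., 2026). For smooth objectives and gradient oracles, Woodworth et al. conjectured that this loss can be removed. We show that in the setting of FedSN it cannot, because an algorithm attains the corresponding speedup.

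| Method | Error | Conditions |
|---|---|---|
| Minibatch accelerated SGD (Lan, 2012) | $\frac{HB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}$ | gradients |
| FedAc (Yuan and Ma, 2020) | $\tilde O\big(\frac{HB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}}+(\frac{H\sigma^2B^4}{MKR^3})^{1/3}+(\frac{U\sigma^2B^5}{KR^4})^{1/3}\big)$ | gradients, $U$-Lipschitz Hessian |
| FedSN (Bullins et al., 2021) | $HB^2(e^{-R/\tilde O(\alpha B)}+e^{-K/O(1)})+\tilde O\big(\frac{HB^2}{KR}+\frac{\sigma B}{\sqrt{MK}}+\frac{\rho B^2}{\sqrt KR}\big)$ | Assumption 1 |
| **Theorem 1** | $\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\rho B^2}{\sqrt KR^2\log^{3/2}(eM)}$ | Assumption 1, $R\ge\tilde\Omega((1+\alpha B)^{2/3})$ |

*Table 1. Guarantees up to constants. The parameters are defined in Section 2.*

#### Our results

The rate is governed by an effective number of local steps,
$$
K_{\rm eff}:=\max\left\{1,\ \min\left\{K,\ \frac{L}{\log(1+\zeta)}\right\}\right\},\qquad L:=\log(eM),\qquad \zeta:=\left(\frac{\rho^2L}{H^2K}\right)^{1/4},\tag{1}
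$$
with $K_{\rm eff}=K$ if $\rho=0$. Section 3 presents Federated-Chebyshev-Newton (FedCN), whose error is
$$
O\left(\frac{HB^2}{K_{\rm eff}^2R^2}+\frac{\sigma B}{\sqrt{MKR}}\right).
$$
Section 4 gives the matching lower bound and discusses earlier work.

The upper bound has two main ingredients. The first is a one-round linear solver that lets the variance on each machine grow by a factor of up to $M$. The second is an accelerated outer method that needs only $O(1)$ rounds per iteration on average. The second is needed to preserve the gain of the first, which a logarithmic overhead per iteration could cancel.

## 2 Preliminaries

We minimize $F:\mathbb R^d\to\mathbb R$, with minimum value $F^*$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_A^2=u^\top Au$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. The following is Assumption A2 of Bullins et al. (2021).

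**Assumption 1.**

(a) $F$ is convex and $H$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le B$.

(b) $F$ is three times differentiable and $\alpha$-quasi-self-concordant (Bach, 2010): $|\nabla^3F(x)[v,u,u]|\le\alpha\|v\|\,\|u\|^2_{\nabla^2F(x)}$ for all $x,u,v$.

(c) The gradient oracle satisfies $\mathbb E g(x;z)=\nabla F(x)$ and $\mathbb E\|g(x;z)-\nabla F(x)\|^2\le\sigma^2$.

(d) The product oracle satisfies $\mathbb E h(x,u;z)=\nabla^2F(x)u$ and $\mathbb E\|h(x,u;z)-\nabla^2F(x)u\|^2\le\rho^2\|u\|^2$.

A query is a pair $(x,u)$. It returns $g(x;z)$ and $h(x,u;z)$ for a fresh sample $z$. Our method uses only one of the two answers, so it also applies when the oracles draw separate samples. The problem parameters are known to the algorithm.

Set $\nu:=\sigma/\sqrt{MK}$. An *$m$-round gradient* is the average of $mMK$ stochastic gradients at one point. It has variance at most $\nu^2/m$.

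We use two standard consequences of (b) (Doikov, 2023, Lemmas 2.5 and 2.7). If $\alpha\|s\|\le1$, then
$$
e^{-1}\nabla^2F(x)\preceq\nabla^2F(x+s)\preceq e\,\nabla^2F(x),\tag{2}
$$
$$
\|\nabla F(x+s)-\nabla F(x)-\nabla^2F(x)s\|\le\alpha\|s\|^2_{\nabla^2F(x)}.\tag{3}
$$

## 3 Main results

We describe the method from the outer loop inward. The outer loop is an accelerated proximal extragradient scheme (Monteiro and Svaiter, 2013). Following an idea of Kovalev and Gasnikov (2022), we fix its schedule in advance and bound the inner work in aggregate.

| Setting | Role |
|---|---|
| $\lambda_{\min}=2^{24}H/K_{\rm eff}^2$, $\quad\bar\lambda=\lambda_{\min}+\nu T^{3/2}/B$ | regularization levels |
| $\vartheta=\lceil16(1+\alpha B)^{2/3}\rceil$, $\quad\Lambda=\log(2+\alpha B+K)$ | warm-up scales |
| $k_t=\max\{\vartheta,t-T\}$, $\quad\tau_t=2/(k_t+1)$ | interpolation |
| $W_{2T}=T(T+1)/(4\bar\lambda)$, $\quad W_{t-1}=(1-\tau_t)W_t$, $\quad a_t=\tau_tW_t$ | weights |
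| $\lambda_t=1/(\tau_ta_t)$, $\quad\epsilon_t=B/(a_t\sqrt T)$ | proximal parameter and tolerance |
| $c=2^{15}$ | repetitions |

*Table 2. Hyperparameters for $0\le t\le2T$. We have not optimized the constants.*

> **Algorithm 1: FedCN$(T)$**
>
> Set $x_0=z_0=v_0=0$. For $t=1,\dots,2T$:
> 1. $y_t=(1-\tau_t)x_{t-1}+\tau_tz_{t-1}$ and $\hat x_t=(1-\tau_t)x_{t-1}+\tau_tv_{t-1}$.
> 2. $x_t=\text{Prox}(y_t,\lambda_t,\epsilon_t,\hat x_t)$.
> 3. $v_t=x_{t-1}+(x_t-x_{t-1})/\tau_t$.
> 4. $z_t=z_{t-1}-a_t\hat g_t$, where $\hat g_t$ is a fresh one-round gradient at $x_t$.
>
> Return $x_{2T}$.

Step 2 approximately minimizes $F+\frac{\lambda_t}2\|\cdot-y_t\|^2$. It starts from $\hat x_t$, which extrapolates the last two iterates. We avoid starting from $y_t$ because that point carries gradient noise in directions of high curvature. The next lemma controls the error of the extrapolation in the Hessian norm, even when consecutive iterates are much farther apart than $1/\alpha$. Write
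$$S(x,y):=\langle\nabla F(x)-\nabla F(y),x-y\rangle.$$

**Lemma 1.** *Let $p_2=p_1+\beta(p_1-p_0)+s$, where $\beta\in[0,1]$ and $\alpha\|s\|\le1$. Then*
$$\|s\|^2_{\nabla^2F(p_2)}\le27\big(S(p_0,p_1)+S(p_1,p_2)\big).$$

The right side can be summed along the trajectory. This leads to the following guarantee. Both lemmas are proved in Appendix A.

**Lemma 2.** *There are universal constants $c_1,c_2$ such that, for every integer $T\ge T_0:=\lceil c_1\vartheta\Lambda^2\rceil$, Algorithm 1 satisfies*
$$
\mathbb EF(x_{2T})-F^*\le40\left(\frac{\lambda_{\min}B^2}{T^2}+\frac{\nu B}{\sqrt T}\right),
$$
*and uses at most $c_2T$ rounds with probability at least $7/8$.*

The proximal solver tries two strategies with a doubling budget. One takes plain Newton steps. The other follows a path of decreasing regularization, as in Marteau-Ferey et al. (2019).

> **Algorithm 2: Prox$(y,\lambda,\epsilon,\hat x)$**
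>
> Let $\phi=F+\frac\lambda2\|\cdot-y\|^2$ and $\phi_\gamma=\phi+\frac\gamma2\|\cdot-\hat x\|^2$.
>
> For $m=1,2,4,\dots$, and for each $\gamma_0\in\{0,\,16m(H+\lambda)\}$:
> 1. Set $x=\hat x$ and $\gamma=\gamma_0$.
> 2. Repeat $m$ times:
>    - Estimate $\nabla\phi_\gamma(x)$ by $\hat g$, using a $cm$-round gradient.
>    - Let $s$ be the average of $cm$ independent calls to Solve$(x,\lambda+\gamma,\hat g)$.
>    - Set $x\leftarrow x+s$, then $\gamma\leftarrow\max\big\{0,\ \gamma-\frac{\lambda+\gamma}{32(1+\alpha\|x-\hat x\|)}\big\}$.
> 3. Estimate $\nabla\phi(x)$ using a $cm$-round gradient. If the estimate has norm at most $\epsilon$, return $x$.

**Lemma 3.** *Let $\lambda\ge\lambda_{\min}$, and let $\epsilon>0$ satisfy $\epsilon\ge\nu$ and $\alpha\epsilon\le\lambda/16$. Define*
$$\Delta=\sqrt\lambda\,\|\nabla\phi(\hat x)\|_{\nabla^2\phi(\hat x)^{-1}},\qquad\delta=\|\hat x-\arg\min\phi\|.$$
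*The output of Algorithm 2 satisfies $\mathbb E\|\nabla\phi(x)\|^2\le4\epsilon^2$. Its number of rounds $N$ satisfies:*

*(i) $\mathbb EN\lesssim1+\Delta^2/\epsilon^2$, if $\alpha\Delta\le\lambda/16$;*

*(ii) $\mathbb EN\lesssim(1+\alpha\delta)^2\log^2(2+\alpha\delta+H/\lambda)+\lambda^2/(\alpha\epsilon)^2$, if $\alpha>0$.*

The proof is in Appendix B. It remains to solve a regularized Newton system in one round. We use an undamped Chebyshev recursion with triangular averaging weights. Averaged momentum recursions for quadratics were studied, in their stable regime, by Dieuleveut et al. (2017).

> **Algorithm 3: Solve$(x,\mu,\hat g)$**
>
> If $\mu\ge64H$, return $-\hat g/\mu$.
>
> Otherwise set $n=\lfloor K_{\rm eff}/12\rfloor$, $b=\lfloor K/(2n)\rfloor$ and $\eta=288/(\mu n^2)$. On each machine, independently:
> 1. Set $u_0=u_1=0$.
> 2. For $k=1,\dots,2n-1$, let $\hat h_k$ be the average of $b$ products $h(x,u_k;\cdot)$, and set $u_{k+1}=2u_k-u_{k-1}-\eta(\hat h_k+\mu u_k+\hat g)$.
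> 3. Form $\bar u=\sum_{k=1}^{2n-1}w_ku_k$, where $w_k=\min\{k,2n-k\}/n^2$.
>
> Return the average of $\bar u$ over the machines.

**Lemma 4.** *Let $\mu\ge\lambda_{\min}$, $J=\nabla^2F(x)+\mu I$ and $s^*=-J^{-1}\hat g$. Algorithm 3 uses at most one round, and its output $s$ satisfies*
$$
\|J\,\mathbb Es+\hat g\|\le\frac{\mu}{32}\|s^*\|,\qquad\mathbb E\|J(s-\mathbb Es)\|^2\le\mu^2\|s^*\|^2.
$$

The proof, in Appendix C, explains the exponent $3/2$. An error made at step $j$ is amplified by at most $k-j$ at step $k$. The variance on one machine therefore grows by a factor of about $\exp\big(O((\rho^2/(K\mu^2))^{1/3})\big)$. Averaging absorbs a factor of $M$, so $\mu$ can be as small as a multiple of $\rho/(\sqrt KL^{3/2})$.

Algorithm 1 uses a random number of rounds, so we add restarts to respect the budget $R$. Put $T=\lfloor R/(4c_2)\rfloor$. For $i=0,\dots,\lceil\log(2KR)\rceil-1$, run FedCN$(T^{(i)})$ with $T^{(i)}=\max\{T_0,\lceil2^{-i}T\rceil\}$, and abandon the run if it would exceed $c_2T^{(i)}$ rounds. Return the output of the first completed run, or $0$ if none completes.

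**Theorem 1.** *Let Assumption 1 hold. There is a universal constant $C$ such that, for all $M,K\ge1$ and*
$$R\ge R_0:=C(1+\alpha B)^{2/3}\log^3(2+\alpha B+K),$$
*FedCN with restarts uses at most $R$ rounds and returns $\tilde x$ with*
$$
\mathbb EF(\tilde x)-F^*\lesssim\frac{HB^2}{K_{\rm eff}^2R^2}+\frac{\sigma B}{\sqrt{MKR}}
\le\frac{HB^2}{K^2R^2}+\frac{\rho B^2}{\sqrt KR^2\log^{3/2}(eM)}+\frac{\sigma B}{\sqrt{MKR}}.
$$

The proof is in Appendix D. Each machine stores $O(1)$ vectors, and each round averages one vector.

## 4 Comparison with related methods and lower bounds

#### Comparison with FedSN

For $R<R_0$ we may return $0$, whose error is at most $HB^2/2$. Theorem 1 therefore holds for every $R$ after adding $HB^22^{-R/R_0}$. Relative to the main theorem of Bullins et al. (2021), this exponential term has scale $(1+\alpha B)^{2/3}$ in place of $\alpha B$, and the term $e^{-K/O(1)}$ disappears. The terms in $H$, $\sigma$ and $\rho$ shrink by factors of $KR$, $\sqrt R$ and $RL^{3/2}$, respectively, and lose their hidden logarithms.

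#### Comparison with first-order methods

Since $K_{\rm eff}\ge1$, our guarantee is always at least as good as that of minibatch accelerated SGD, up to a constant. For generalized linear models with data of norm $D$, Bullins et al. use the scaling $H=\rho=D^2$, $\sigma=\alpha=D$ and $U=D^3$. In this scaling,
$$K_{\rm eff}\asymp\min\{K,\ K^{1/4}L^{3/4}\}.$$
For $R\ge R_0$, our optimization term is then at most a constant times the last term of FedAc in Table 1. The gain from $L$ is logarithmic for polynomially many machines. At the extreme $\log M\ge K$, it reaches $K^{3/2}$ and removes the effect of the product noise entirely.

#### Comparison with accelerated second-order methods

With exact derivatives, Carmon et al. (2020) and Doikov (2023) minimize quasi-self-concordant functions using $\tilde O((\alpha B)^{2/3})$ linear solves. Our threshold $R_0$ has their exponent.

For Lipschitz Hessians on a compact domain, Agafonov et al. (2026) obtain the rate $\sigma B/\sqrt T+\sigma_2B^2/T^2+UB^3/T^{7/2}$, building on Agafonov et al. (2024). Their oracle returns an entire Hessian with spectral error $\sigma_2$. In high dimension, a round of products does not supply such a matrix. Even granting $\sigma_2=\rho/\sqrt K$, the resulting bound would lack the factor $L^{3/2}$.

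#### A matching lower bound

**Theorem 2.** *Let $H,B,\sigma,\rho,\alpha>0$, $M,K,R\ge1$ and $R\ge(\alpha B)^{2/3}$. Define $\bar K_{\rm eff}$ by (1) with $\bar\rho=\min\{\rho,\alpha\sigma\}$ in place of $\rho$. In every sufficiently large dimension, for every randomized algorithm there is an instance satisfying Assumption 1 on which*
$$
\mathbb EF(\tilde x)-F^*\gtrsim\frac{HB^2}{\bar K_{\rm eff}^2R^2}+\min\left\{\frac{\sigma B}{\sqrt{MKR}},\,HB^2\right\}.
$$
*This holds even if $h(x,u;z)$ must be the product of $u$ with a random symmetric matrix that does not depend on $u$.*

The proof is in Appendix E. It adapts the chain construction and the counting argument of Woodworth et al. (2021), whose quasi-self-concordant bound covers zero-respecting first-order methods. Oracles that rarely reveal progress go back to Arjevani et al. (2019), and Novoselov et al. (2026) mask a whole quadratic with one coin, as we do for the Hessian.

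Changing $\rho$ by a constant factor changes $K_{\rm eff}$ by at most a constant factor. Allowing the algorithm to return $0$ when that is better, we obtain the following.

**Corollary 1.** *For positive parameters with $\rho\lesssim\alpha\sigma$ and $R\ge R_0$, the dimension-free min-max error under Assumption 1 is*
$$
\asymp\frac{HB^2}{K_{\rm eff}^2R^2}+\min\left\{\frac{\sigma B}{\sqrt{MKR}},\,HB^2\right\}.
$$

## 5 Conclusion

With stochastic Hessian-vector products, more machines reduce the optimization error as well as the statistical error, and (1) gives the size of this effect. Our upper bound holds for every $\rho$, but we prove it tight only for $\rho\lesssim\alpha\sigma$ and $R\ge R_0$. We have not determined whether gradients alone can achieve the factor $\log^{3/2}M$. The constants are large, and we make no claim about practical performance.

## References

- A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Takáč (2024). Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. *ICLR*.
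- A. Agafonov, A. Ashabokov, D. Kamzolov, A. D'yakonov, A. Gasnikov, M. Takáč (2026). Matching the lower bounds: stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2019). Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
- B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth (2021). A stochastic Newton algorithm for distributed convex optimization. arXiv:2110.02954.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.
- A. Dieuleveut, N. Flammarion, F. Bach (2017). Harder, better, faster, stronger convergence rates for least-squares regression. *JMLR* 18.
- N. Doikov (2023). Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.
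- D. Kovalev, A. Gasnikov (2022). The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*.
- G. Lan (2012). An optimal method for stochastic composite optimization. *Mathematical Programming* 133.
- U. Marteau-Ferey, F. Bach, A. Rudi (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771.
- R. Monteiro, B. Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov (2026). The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354.
- B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, B. McMahan, O. Shamir, N. Srebro (2020). Is local SGD better than minibatch SGD? *ICML*.
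- B. Woodworth, B. Bullins, O. Shamir, N. Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.
- H. Yuan, T. Ma (2020). Federated accelerated stochastic gradient descent. *NeurIPS*.

## A Analysis of Algorithm 1

### Proof of Lemma 1

Let $f(x)=F(x)-F(p_1)-\langle\nabla F(p_1),x-p_1\rangle$. This function is convex, and $0\le f(x)\le S(x,p_1)$. Write $\Sigma=S(p_0,p_1)+S(p_1,p_2)$. The point
$$p=p_1+\frac{s}{1+\beta}=\frac{p_2+\beta p_0}{1+\beta}$$
satisfies $f(p)\le\Sigma$ by convexity. By (2), it also satisfies $f(p)\ge\|s\|^2_{\nabla^2F(p_1)}/(8e)$. Hence $\|s\|^2_{\nabla^2F(p_1)}\le8e\Sigma$.

To move from $p_1$ to $p_2$, let $w=p_2-p_1$ and $A_\theta=\nabla^2F(p_1+\theta w)$. The symmetric form $\nabla^3F(p_1+\theta w)[s,\cdot,\cdot]$ lies between $\pm\alpha\|s\|A_\theta$. Consequently,
$$
\frac{d}{d\theta}\|s\|_{A_\theta}^2=\nabla^3F(p_1+\theta w)[s,s,w]\le\alpha\|s\|\,\|s\|_{A_\theta}\|w\|_{A_\theta}.
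$$
For any $\iota>0$, the derivative of $(\|s\|^2_{A_\theta}+\iota)^{1/2}$ is therefore at most $\frac12\|w\|_{A_\theta}$. We also have $\int_0^1\|w\|_{A_\theta}^2d\theta=S(p_1,p_2)$. Integrating, applying Cauchy–Schwarz and letting $\iota\to0$ gives $\|s\|_{A_1}\le(\sqrt{8e}+\frac12)\sqrt\Sigma\le\sqrt{27\Sigma}$. ∎

### Proof of Lemma 2

**Step 1: the schedule.** The recursion in Table 2 gives $W_t\le k_t(k_t+1)/(4\bar\lambda)$, with equality for $t\ge T+\vartheta$. Hence $a_t\le k_t/(2\bar\lambda)\le T/(2\bar\lambda)$, which implies $\lambda_t\ge\bar\lambda$ and $\epsilon_t\ge\nu$. Moreover,
$$\frac{\alpha\epsilon_t}{\lambda_t}=\frac{\alpha B\tau_t}{\sqrt T}\le\frac{2\alpha B}{\vartheta^{3/2}}\le\frac1{16}.$$
Lemma 3 thus applies to every call. Since $\bar\lambda\ge H/K^2$, we also have $HW_0\le T^2K^2e^{-T/\vartheta}\le1$ when $c_1$ is large enough.

**Step 2: the error.** Let $G_t=\nabla F(x_t)$, and let $r_t=G_t+\lambda_t(x_t-y_t)$ be the residual of the proximal problem. Lemma 3 gives $a_t^2\mathbb E\|r_t\|^2\le4B^2/T$. From the updates,
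$$
v_t=z_{t-1}-a_t(G_t-r_t),\qquad W_tx_t-W_{t-1}x_{t-1}=a_tv_t.\tag{4}
$$
Convexity and the second identity give
$$W_t(F(x_t)-F^*)-W_{t-1}(F(x_{t-1})-F^*)\le a_t\langle G_t,v_t-x^*\rangle.$$
Define $\Psi_t=W_t(F(x_t)-F^*)+\frac12\|z_t-x^*\|^2$. Since $\hat g_t$ is conditionally unbiased, the first identity in (4) yields
$$
\mathbb E[\Psi_t-\Psi_{t-1}]\le a_t^2\,\mathbb E\Big[-\tfrac12\|G_t\|^2+\langle G_t,r_t\rangle+\tfrac12\nu^2\Big]\le-\frac{a_t^2}4\mathbb E\|G_t\|^2+\frac{9B^2}{2T}.
$$
As $\Psi_0\le B^2$, we obtain $\mathbb E\Psi_t\le10B^2$ for all $t$. At $t=2T$ this is the claimed error bound.

We also have $a_0\|G_0\|\le W_0HB\le B$ and $\mathbb E\|v_t-z_t\|^2\le5B^2/T$. Together with (4) and the summed potential inequality, these give
$$
\sum_{t=0}^{2T}a_t^2\mathbb E\|G_t\|^2+\sum_{t=1}^{2T}\mathbb E\|v_t-v_{t-1}\|^2+\max_t\mathbb E\|v_t-x^*\|^2\lesssim B^2.\tag{5}
$$

**Step 3: curvature along the trajectory.** Put $S_t=S(x_t,x_{t-1})$, $S_0=0$ and $Y_t=a_t\langle G_t,v_t-x_t\rangle$. The identities
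$$W_{t-1}(x_t-x_{t-1})=a_t(v_t-x_t)=\frac{\tau_t}{\tau_{t-1}}a_{t-1}(v_t-x_{t-1})$$
imply
$$
W_{t-1}S_t=Y_t-\frac{\tau_t}{\tau_{t-1}}\big(Y_{t-1}+a_{t-1}\langle G_{t-1},v_t-v_{t-1}\rangle\big).
$$
Sum over $t$, noting that $Y_0=0$. The coefficient of $Y_t$ is $\pi_t=1-\tau_{t+1}/\tau_t$ for $t<2T$, and $\pi_{2T}=1$. For $t<2T$, $\pi_t$ equals $1/(k_t+2)$ if $k_{t+1}>k_t$, and zero otherwise. Thus $\sum_t\pi_t^2\le2$.

Since $\langle G_t,x^*-x_t\rangle\le0$,
$$\pi_tY_t\le\pi_ta_t\langle G_t,v_t-x^*\rangle\le\tfrac12a_t^2\|G_t\|^2+\tfrac12\pi_t^2\|v_t-x^*\|^2.$$
Young's inequality on the remaining terms and (5) now give $\sum_tW_{t-1}\mathbb ES_t\lesssim B^2$. Consecutive weights differ by a factor of at most $17/15$. Therefore
$$
E_t:=\|v_t-v_{t-1}\|^2+a_t^2\|r_t\|^2+W_t(S_t+S_{t-1})\qquad\text{satisfies}\qquad\sum_{t=1}^{2T}\mathbb EE_t\lesssim B^2.\tag{6}
$$

**Step 4: the cost of one call.** Let $\Delta_t$ and $\delta_t$ be the quantities of Lemma 3 for call $t$, and let $\phi$ be its objective. Let $N_t$ be its number of rounds, and let $\bar N_t$ be the expectation of $N_t$ given the history before the call.

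Put $s=x_t-\hat x_t=\tau_t(v_t-v_{t-1})$. By strong convexity,
$$\delta_t\le\|s\|+\|r_t\|/\lambda_t\le2\tau_t\sqrt{E_t}.$$

Suppose first that $\alpha\tau_t\sqrt{E_t}\le c_3$, for a small universal constant $c_3\le1$. Then $\alpha\|s\|\le1$. With the convention $x_{-1}=x_0$,
$$\hat x_t=x_{t-1}+\beta(x_{t-1}-x_{t-2}),\qquad\beta=\tau_t(1-\tau_{t-1})/\tau_{t-1}\in[0,1],$$
so Lemma 1 applies. Write $\nabla\phi(\hat x_t)=r_t-\bar Js$, where $\bar J$ is the average of $\nabla^2\phi$ on the segment from $\hat x_t$ to $x_t$. By (2) and Lemma 1,
$$
\|\bar Js\|^2_{\nabla^2\phi(\hat x_t)^{-1}}\le e\|s\|_{\bar J}^2\le e^2\big(27(S_t+S_{t-1})+\lambda_t\|s\|^2\big).
$$
Since $a_t^2\lambda_t=W_t$ and $a_t\lambda_t=1/\tau_t$, it follows that $a_t^2\Delta_t^2\lesssim E_t$. For $c_3$ small enough, $\alpha\Delta_t/\lambda_t=\alpha\tau_ta_t\Delta_t\le1/16$. Lemma 3(i) then gives $\bar N_t\lesssim1+TE_t/B^2$.

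Suppose instead that $\alpha\tau_t\sqrt{E_t}>c_3$. Then $1+\alpha\delta_t\lesssim\alpha\tau_t\sqrt{E_t}$, and
$$\frac{\lambda_t^2}{\alpha^2\epsilon_t^2}=\frac{T}{\alpha^2\tau_t^2B^2}\lesssim\frac{TE_t}{B^2}.$$
We apply Lemma 3(ii), using $H/\lambda_t\le K^2$. In both cases, almost surely,
$$
\bar N_t\lesssim1+\frac{TE_t}{B^2}+\frac{\alpha^2E_t}{\vartheta^2}\log^2\big(2+\alpha\sqrt{E_t}+K\big).\tag{7}
$$

**Step 5: the total cost.** By (6) and Markov's inequality, $\sum_tE_t\lesssim B^2$ with probability at least $15/16$. On this event, (7) gives
$$\sum_t\bar N_t\lesssim T+\alpha^2B^2\Lambda^2/\vartheta^2\le T+\vartheta\Lambda^2,$$
so $\sum_t\bar N_t\le c_4T$ for a universal $c_4$.

Each $\bar N_t$ is determined before call $t$. Hence
$$\mathbb E\sum_tN_t\mathbf 1\{\bar N_1+\dots+\bar N_t\le c_4T\}\le c_4T.$$
A second use of Markov's inequality shows that $\sum_tN_t\le16c_4T$ with probability at least $7/8$. The updates of $z_t$ use $2T$ further rounds. ∎

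## B Proof of Lemma 3

**One Newton step.** Consider a step from $x$, with $\mu=\lambda+\gamma$ and $J=\nabla^2\phi_\gamma(x)$. Call the step *good* if
$$
\|\hat g-\nabla\phi_\gamma(x)\|\le\epsilon/16\qquad\text{and}\qquad\|Js+\hat g\|\le\mu\|J^{-1}\hat g\|/16.
$$
By Lemma 4 and Chebyshev's inequality, the conditional probability that a step is not good is at most $(256+1024)/(cm)\le1/(25m)$.

Let $\Delta_x=\sqrt\mu\|\nabla\phi_\gamma(x)\|_{J^{-1}}$, which is at most $\|\nabla\phi_\gamma(x)\|$. We claim that for a good step,
$$
\alpha\Delta_x\le\mu/16\quad\Longrightarrow\quad\|\nabla\phi_\gamma(x+s)\|\le\Delta_x/4+\epsilon/8.\tag{8}
$$
Indeed, $\hat\Delta:=\sqrt\mu\|\hat g\|_{J^{-1}}\le\Delta_x+\epsilon/16$, so $\alpha\hat\Delta\le17\mu/256$. Since $J\succeq\mu I$,
$$\|Js+\hat g\|\le\hat\Delta/16,\qquad\mu\|s\|\le\sqrt\mu\|s\|_J\le17\hat\Delta/16.$$
Thus $\alpha\|s\|\le1$, and the Taylor error in (3) is at most $\alpha\|s\|_J^2\le\hat\Delta/8$. The three errors sum to at most $\epsilon/16+3\hat\Delta/16$, which proves (8). In particular, after such a step $\alpha\|\nabla\phi_\gamma(x+s)\|\le3\mu/128$.

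**The branch $\gamma_0=0$.** Suppose that $\alpha\Delta\le\lambda/16$ and that all steps are good. Then (8) applies repeatedly. After $i\ge1$ steps, the gradient norm is at most $4^{-i}\Delta+\epsilon/6$. The final gradient norm is therefore at most $\epsilon/2$ whenever
$$m\ge m_0:=1+\Delta/\epsilon.\tag{9}$$

**The branch $\gamma_0=16m(H+\lambda)$.** Suppose that $\alpha>0$, $m\ge\alpha\delta$ and all steps are good. We show that $\alpha\|\nabla\phi_\gamma(x)\|\le(\lambda+\gamma)/16$ before every step.

This holds initially, because $\|\nabla\phi(\hat x)\|\le(H+\lambda)\delta$. A Newton step reduces the left side to at most $3\mu/128$. Changing $\gamma$ then adds at most $\mu/32$, while the new right side is at least $31\mu/512>7\mu/128$. So the inequality is preserved.

The minimizer of $\phi_\gamma$ lies within distance $\delta$ of $\hat x$. Strong convexity then gives $\alpha\|x-\hat x\|\le\alpha\delta+1$ after each step. Until $\gamma$ vanishes, each step thus multiplies $\lambda+\gamma$ by at most $1-1/(32(2+\alpha\delta))$. Hence $\gamma=0$ after at most
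$$1+32(2+\alpha\delta)\log\big(17m(1+H/\lambda)\big)$$
steps. By the analysis of the first branch, $\lceil1+\lambda/(16\alpha\epsilon)\rceil$ further steps bring the gradient norm to at most $\epsilon/2$. The budget suffices whenever
$$
m\ge m_0:=C'\Big((1+\alpha\delta)\log(2+\alpha\delta+H/\lambda)+\frac{\lambda}{\alpha\epsilon}\Big),\tag{10}
$$
for a universal $C'$.

**Cost and accuracy.** Take $m_0$ from (9) in case (i) and from (10) in case (ii). Given that it is reached, an attempt with $m\ge m_0$ fails to return with probability at most $1/25+4/c<1/8$. An attempt costs $O(m^2)$ rounds. The expected total is therefore $O(m_0^2\sum_{j\ge0}4^j8^{-j})=O(m_0^2)$.

At the returned point, $\|\nabla\phi(x)\|$ is at most $\epsilon$ plus the error of the last test. The expected sum of the squared errors of all tests is at most $\sum_{j\ge0}2\nu^2/(c2^j)\le\epsilon^2$. Hence $\mathbb E\|\nabla\phi(x)\|^2\le4\epsilon^2$. ∎

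## C Proof of Lemma 4

If $\mu\ge64H$, the output is deterministic, and
$$\|Js+\hat g\|\le H\|\hat g\|/\mu\le H(1+H/\mu)\|s^*\|\le\mu\|s^*\|/32.$$

Assume now that $\mu<64H$. Since $\mu\ge\lambda_{\min}$, this forces $K_{\rm eff}>512$. Consequently $n\ge K_{\rm eff}/24$, $b\ge K/(4n)$ and
$$
\eta H\le\frac{288\cdot24^2}{2^{24}}\le\frac1{65},\qquad\eta J\preceq I,\qquad(1+\zeta)^{12n}\le e^L=eM.\tag{11}
$$
Each machine makes $(2n-1)b\le K$ queries.

**The iterates.** Fix one machine, and let $\xi_k=\hat h_k-\nabla^2F(x)u_k$ and $m_k=\mathbb E\|u_k\|^2$. The $\xi_k$ are martingale differences with $\mathbb E\|\xi_k\|^2\le\rho^2m_k/b$. The recursion reads
$$
u_{k+1}-2u_k+u_{k-1}=-\eta J(u_k-s^*)-\eta\xi_k.\tag{12}
$$
Write an eigenvalue of $\eta J$ as $2-2\cos\varphi$, with $\varphi\in(0,\pi/3]$. On the corresponding eigenspace, the solution of (12) is
$$
u_k=\left(1-\frac{\cos((k-\frac12)\varphi)}{\cos(\varphi/2)}\right)s^*-\eta\sum_{j=1}^{k-1}\frac{\sin((k-j)\varphi)}{\sin\varphi}\,\xi_j.
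$$
It follows that $\|\mathbb Eu_k\|\le3\|s^*\|$. Since $|\sin(i\varphi)|\le i\sin\varphi$,
$$
m_k\le9\|s^*\|^2+\omega\sum_{j<k}(k-j)^2m_j,\qquad\omega:=\eta^2\rho^2/b.\tag{13}
$$

If $\rho>0$, then (1), (11) and $\log(1+\zeta)\ge\zeta/(1+\zeta)$ give
$$
\omega\le(\eta H)^2\,\frac{4n\zeta^4}{L}\le(\eta H)^2\frac{\zeta^4}{3\log(1+\zeta)}\le\frac{\zeta^3(1+\zeta)}4.
$$
Take $\theta=(1+\zeta)^4$. Then $\theta-1\ge\zeta(1+\zeta)^3$, so
$$
\omega\sum_{i\ge1}i^2\theta^{-i}=\omega\,\frac{\theta(\theta+1)}{(\theta-1)^3}\le\frac{2\omega}{\zeta^3(1+\zeta)}\le\frac12.
$$
Induction in (13) gives $m_k\le18\theta^k\|s^*\|^2$. Using also $n\zeta\le(1+\zeta)^n$, we conclude that
$$
\max_{k\le2n}m_k\le18(1+\zeta)^{8n}\|s^*\|^2,\qquad\omega n^3\le(1+\zeta)^{4n}.\tag{14}
$$
Both bounds are immediate if $\rho=0$.

**The residual.** The weights $w_k$ sum to one. Extended by zero, their second difference vanishes except at $k=0,n,2n$. Multiplying (12) by $w_k$ and summing gives the identity
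$$
J\bar u+\hat g=-\frac{\mu}{288}(u_{2n}-2u_n)-\sum_kw_k\xi_k.
$$
The mean of the right side has norm at most $9\mu\|s^*\|/288=\mu\|s^*\|/32$, which proves the first claim.

We have $\sum_kw_k^2\le1/n$ and $\rho^2/(nb)=\omega n^3(\mu/288)^2$. By (14) and (11),
$$
\mathbb E\|J\bar u+\hat g\|^2\le2\Big(\frac\mu{288}\Big)^2(9+\omega n^3)\max_{k\le2n}m_k\le\frac{360\,eM}{288^2}\mu^2\|s^*\|^2\le M\mu^2\|s^*\|^2.
$$
Averaging $M$ independent copies divides the variance by $M$. ∎

## D Proof of Theorem 1

Let $I=\lceil\log(2KR)\rceil$. Together the runs use at most $c_2(2T+I(T_0+1))$ rounds. This is at most $R$ when $R\ge R_0$ and $C$ is large enough.

Let $\mathcal E(T)$ denote the error bound in Lemma 2. It satisfies $\mathcal E(T^{(i)})\le4^i\mathcal E(T)$. Run $i$ is reached with probability at most $8^{-i}$, and it uses fresh samples. Suboptimality is nonnegative, so restricting to the event that the run completes cannot increase its expectation. Thus
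$$
\mathbb EF(\tilde x)-F^*\le\sum_{i\ge0}8^{-i}4^i\mathcal E(T)+8^{-I}\frac{HB^2}2\le2\mathcal E(T)+\frac{HB^2}{K^2R^2}.
$$
Since $T\asymp R$ and $K_{\rm eff}\le K$, the first bound follows. The second follows from
$$\frac H{K_{\rm eff}^2}\le\frac H{K^2}+\frac{H\zeta^2}{L^2}=\frac H{K^2}+\frac{\rho}{\sqrt KL^{3/2}}.\qquad∎$$

## E Proof of Theorem 2

It suffices to prove each of the two terms separately.

### E.1 The statistical term

Let $F_\pm(x)=\frac\mu2(x_1\mp B)^2$, with $\mu=\min\{H,\sigma/(2B\sqrt{MKR})\}$. Use exact products, and add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient. The two transcripts have KL divergence at most $MKR(2\mu B)^2/(2\sigma^2)\le1/2$, and hence total variation distance at most $1/2$. On one of the two instances, the error is therefore at least $\mu B^2/2$ with probability at least $1/4$.

### E.2 The hard objective

Fix $p\in(0,1]$. Let $\mathcal M_p$ be the expected maximum of $M$ independent $\mathrm{Binomial}(K,p)$ variables. Set
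$$
n=\lceil2R(1+\mathcal M_p)\rceil,\quad N=10n,\quad b=\frac B{\sqrt N},\quad r=\frac6\alpha,\quad\kappa^2=\frac1{2N^3},\quad\mu=\min\left\{\frac H5,\ \frac{\bar\rho}{30}\sqrt{\frac p{1-p}}\right\},
$$
where $\mu=H/5$ if $p=1$. In Sections E.2 to E.4, $O(\cdot)$ may depend on all these parameters, but not on $d$ or on the query.

Let $q_1,\dots,q_{N-1}$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put $w_j(x)=\langle q_j,x\rangle$ for $0<j<N$, with $w_0=b$ and $w_N=0$. For $0\le j<N$, define
$$
f_j(x)=\mu r\sqrt{r^2+(w_j(x)-w_{j+1}(x))^2+\kappa^2\|x\|^2},\qquad f_\varnothing(x)=\mu r\sqrt{r^2+\kappa^2\|x\|^2}.
$$
Let $F_i=\sum_{j<i}f_j+(N-i)f_\varnothing$, which depends on the frame only through $q_1,\dots,q_i$. The objective is $F=F_N$, and we set $F_i=F$ for $i>N$.

**Regularity.** Let $\Phi(y)=\sqrt{1+\|y\|^2}$. Its gradient is $a=y/\Phi$. Its Hessian is $A=(I-aa^\top)/\Phi$, with eigenvalues in $[\Phi^{-3},\Phi^{-1}]$. Differentiating $\Phi\,u^\top Au=\|u\|^2-\langle a,u\rangle^2$ along $v$ gives
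$$
\Phi\,\nabla^3\Phi[v,u,u]=-\langle a,v\rangle\|u\|_A^2-2\langle a,u\rangle\,u^\top Av.
$$
Here $|\langle a,u\rangle|\le\Phi^{3/2}\|u\|_A$ and $|u^\top Av|\le\Phi^{-1/2}\|u\|_A\|v\|$. So $\Phi$ is $3$-quasi-self-concordant.

Each $f_j$ is $\mu r^2\Phi$ composed with an affine map whose linear part has norm at most $2/r$. Hence $F$ is convex and $\alpha$-quasi-self-concordant, and
$$\nabla^2F\preceq\mu(4+N\kappa^2)I\preceq5\mu I\preceq HI,\qquad\|\nabla f_j-\nabla f_\varnothing\|\le3\mu r.$$
The function $F$ is coercive. Projecting onto the span of the frame and clipping the coordinates to $[0,b]$ cannot increase it. So $F$ has a minimizer of norm at most $B$.

**Truncation.** Suppose that $|\langle q_j,x\rangle|\le\delta\|x\|$ and $|\langle q_j,u\rangle|\le\delta\|u\|$ for all $j>k$. Then
$$
\|\nabla(F-F_{k+1})(x)\|=O(\delta),\qquad\|\nabla^2(F-F_{k+1})(x)u\|=O(\delta)\|u\|.\tag{15}
$$
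To see this, fix $j>k$. The argument of $\Phi$ in $f_j$ is $y=(w_j-w_{j+1},\kappa x)/r$, and its first coordinate satisfies $|y_1|\le(2\delta/\kappa)\Phi(0,\kappa x/r)$. Replacing $y_1$ by zero changes both $y/\Phi(y)$ and $1/\Phi(y)$ by at most $4\delta/\kappa$. It therefore changes $\nabla\Phi$ and $\nabla^2\Phi$ by $O(\delta)$. Likewise, the first coordinate of the image of $u$ under the linear part is $O(\delta)\|u\|$. Setting both first coordinates to zero gives the derivatives of $f_\varnothing$. Summing over $j>k$ proves (15).

**Suboptimality.** There is a $\delta_0>0$, independent of $d$, such that
$$
|\langle q_n,x\rangle|\le\delta_0\|x\|\quad\Longrightarrow\quad F(x)-F^*\ge\frac{\mu B^2}{4N^2}.\tag{16}
$$
First, evaluating $F$ at $\sum_jb(1-j/N)q_j$ shows that $F^*-N\mu r^2\le3\mu b^2/(4N)$. It remains to show that $F(x)-N\mu r^2\ge\mu b^2/N$.

If $\|x\|\ge b/(2\delta_0)$, this follows from $F(x)\ge N\mu r\kappa\|x\|$ once $\delta_0$ is small enough. Otherwise $|w_n(x)|\le b/2$. Put $t=b/(2nr)$, which is at most $1$ because $n\ge R\ge(\alpha B)^{2/3}$. Jensen's inequality applied to the first $n$ terms gives
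$$F(x)-N\mu r^2\ge n\mu r^2\big(\sqrt{1+t^2}-1\big)\ge0.4\,n\mu r^2t^2=\mu b^2/N.$$

### E.3 The oracles

Let $i(x)$ be the largest $j$ with $|\langle q_j,x\rangle|>d^{-1/4}\|x\|$, or zero if there is none. A sample $z$ has three independent parts:

- a coin $\chi\sim\mathrm{Bernoulli}(p)$;
- a vector $\xi\sim\mathcal N(0,\frac{\sigma^2}{2d}I)$;
- a matrix $Z=\rho(X+X^\top)/\sqrt{8d}$, where $X$ has independent standard normal entries.

Define
$$
g(x;z)=\nabla F_{i(x)}(x)+\frac\chi p\big(\nabla F(x)-\nabla F_{i(x)}(x)\big)+\xi,\qquad h(x,u;z)=\Big(\frac\chi p\nabla^2F(x)+Z\Big)u.
$$
Both oracles are unbiased. By (15), the variance of $g$ is at most
$$\frac{1-p}p\big(3\mu r+O(d^{-1/4})\big)^2+\frac{\sigma^2}2,$$
which is below $\sigma^2$ for large $d$. The vector $Zu$ is Gaussian with covariance $\frac{\rho^2}{4d}(\|u\|^2I+uu^\top)$. The variance of $h$ is thus at most $(25\mu^2\frac{1-p}p+\frac{\rho^2}2)\|u\|^2\le\rho^2\|u\|^2$. So Assumption 1 holds.

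### E.4 Bounding the progress

Fix an algorithm for each dimension $d$. We may assume that it makes all $MKR$ queries. Let $P_0=0$, and let $P_t-P_{t-1}$ be the largest number of coins equal to one on any machine in round $t$. The *index* of a query in round $t$ is $P_{t-1}$ plus the number of earlier coins equal to one on its machine in that round. The output has index $P_R$. Since $\mathbb EP_R=R\mathcal M_p$, we have $\mathbb P(P_R<n)\ge1/2$.

Condition on all the coins. They take finitely many values, and their law does not depend on $d$. For a query $(x,u)$ of index $k$, define its *overlap*
$$\delta=\max_{j>k}\max\left\{\frac{|\langle q_j,x\rangle|}{\|x\|},\frac{|\langle q_j,u\rangle|}{\|u\|}\right\},$$
where $0/0$ and an empty maximum are zero. The overlap of the output is defined in the same way.

We compare the real run with a *truncated run*. There, a query of index $k$ is answered with $F_{k+1}$ in place of $F$, and with the maximum defining $i(x)$ restricted to $j\le k$. This rule involves only $q_1,\dots,q_{k+\chi}$. By induction, a query or output of index $k$ in the truncated run depends on the frame only through $q_1,\dots,q_k$. The remaining frame vectors are conditionally uniform in the orthogonal complement, so
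$$
\mathbb E\delta^2\le2N/(d-N)\qquad\text{in the truncated run.}\tag{17}
$$

Let $\mathbb P_d$ and $\mathbb Q_d$ be the joint laws of the frame, the algorithm's seed and the answers, in the real and truncated runs respectively. We claim that
$$
\mathbb Q_d(A_d)\to0\quad\Longrightarrow\quad\mathbb P_d(A_d)\to0\qquad\text{for every sequence of events }A_d.\tag{18}
$$
Order the queries by round, then by machine, then by time. We induct on the number of answers on which $A_d$ depends. With no answers the two laws agree.

Assume (18) for events determined by the past, meaning the frame, the seed and the answers so far. Let $\delta$ be the overlap of the next query. By (17) and the hypothesis, $\mathbb P_d(\sqrt d\,\delta>C_d)\to0$ for every sequence $C_d\to\infty$. Equivalently,
$$
\lim_{C\to\infty}\limsup_{d\to\infty}\mathbb P_d(\sqrt d\,\delta>C)=0.\tag{19}
$$

Fix $C$, and consider a past with $\sqrt d\,\delta\le C$. For large $d$, both runs use the same $i(x)$. The two conditional laws of the next answer are then Gaussian with a common covariance. Its gradient block is $\frac{\sigma^2}{2d}I$, and its product block is at least $\frac{\rho^2\|u\|^2}{4d}I$. If $u=0$, both products vanish. By (15), the means differ by $O(C/\sqrt d)$ and $O(C\|u\|/\sqrt d)$ in the two blocks.

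The Mahalanobis distance between the means is thus at most some $C''$ independent of $d$. The likelihood ratio has second moment at most $e^{C''^2}$, and Cauchy–Schwarz gives
$$
\mathbb P_d(A_d\mid\text{past})\le e^{C''^2/2}\,\mathbb Q_d(A_d\mid\text{past})^{1/2}.
$$
If $\mathbb Q_d(A_d)\to0$, the right side tends to zero in $\mathbb Q_d$-probability. By the hypothesis, it also does so in $\mathbb P_d$-probability. Hence $\limsup_d\mathbb P_d(A_d)\le\limsup_d\mathbb P_d(\sqrt d\,\delta>C)$. Letting $C\to\infty$ and using (19) completes the induction.

By (17) and (18), the real output has overlap at most $\delta_0$ with probability tending to one. If also $P_R<n$, then (16) applies. Averaging over the coins and the frame, we find that for all large $d$, some fixed frame gives
$$
\mathbb EF(\tilde x)-F^*\gtrsim\frac{\mu B^2}{R^2(1+\mathcal M_p)^2}.\tag{20}
$$
The sequence of algorithms was arbitrary, so the required dimension depends only on the parameters.

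### E.5 Choosing $p$

Taking $p=1$ gives $\mu=H/5$ and $\mathcal M_p=K$. Then (20) is of order $HB^2/(K^2R^2)$.

Next, define $\zeta$ by (1) with $\bar\rho$ in place of $\rho$. Put $V=\max\{1,\zeta^4\}$ and take $p=\min\{1,L/(KV)\}$. Then $\mu\ge\frac H{30}\min\{1,\zeta^2\}$. The exponential moment bound with $\theta=\log(1+V)$ gives
$$
\mathcal M_p\le\frac{\log M+Kp(e^\theta-1)}{\theta}\le\frac{2L}{\log(1+V)}.
$$
If $\zeta\le1$, use $\zeta\ge\log(1+\zeta)$. If $\zeta>1$, use $\log(1+V)\ge\log(1+\zeta)$. In either case, (20) is at least a constant times
$$\frac{HB^2}{R^2}\min\left\{1,\frac{\log(1+\zeta)}L\right\}^2.$$
Finally, $1/\bar K_{\rm eff}=\max\{1/K,\ \min\{1,\log(1+\zeta)/L\}\}$. The better of the two choices of $p$ therefore gives the term $HB^2/(\bar K_{\rm eff}^2R^2)$. ∎
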